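\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\Ext}{Ext}

\begin{document}

\title{Approximating the maximal divergence from an exponential family:\\ the trivial bounds are optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximal information divergence from an exponential family on $N$ states with uniform reference measure is either zero or lies between $\log 2$ and $\log N$. It is shown that no polynomial time algorithm separates the values below $\log 2+\epsilon$ from those above $(1-\epsilon)\log N$, unless NP has quasi-polynomial time algorithms. Approximation within any constant factor is NP-hard. A corresponding full gap holds for the Bregman families of the Tsallis entropies of order $0<q<1$.
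\end{abstract}

\tableofcontents

\section{Introduction}

Let $Z$ be a set with $N$ elements, and let $A$ be an integer matrix with columns $A_z$, $z\in Z$. The probability measures (pm's) proportional to $z\mapsto\exp\langle\vartheta,A_z\rangle$ form the exponential family $\Ecal_A$ with design matrix $A$. Write $D(P\|\Ecal_A)$ for the infimum of the information divergence $D(P\|Q)$ over $Q\in\Ecal_A$. The following problem goes back to Ay~\cite{Ay}:
\begin{problem}\label{prob:D}
Given $A$, compute $D^*(A)\triangleq\max_P D(P\|\Ecal_A)$.
\end{problem}
The number $D^*(A)$ is the worst approximation error of $\Ecal_A$, and it is used to bound the errors of models with hidden variables~\cite{MRA}. Optimality conditions are known~\cite{Matus07}, as are bounds and exact values for special families~\cite{AyKnauf,Matus09,Rauh13}.

Rauh~\cite{Rauh11} moved the problem to the space $\Ncal$ of all $u\in\ker A$ with $\sum_z u(z)=0$. Put $\ol D(u)=\sum_z u(z)\log|u(z)|$.
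\begin{problem}\label{prob:Dbar}
Given $A$, compute $\ol D^*(A)\triangleq\max\{\ol D(u):u\in\Ncal,\ \sum_z|u(z)|=2\}$.
\end{problem}
The maximizers of the two problems correspond to each other~\cite{Rauh11,MatusRauh}. Rauh and Mat\'u\v s~\cite{RauhMatus} extended the correspondence of the global maximizers to Bregman families, and they closed by discussing which formulation is computationally easier. The general algorithms in~\cite{Rauh11,AlexandrHosten} enumerate sign vectors or chambers and then solve polynomial systems, so they are confined to small models. This leaves open whether $D^*(A)$ can at least be estimated efficiently.

One estimate costs nothing. If $\Ncal\neq\{0\}$, then
\begin{equation}\label{eq:trivial}
\log 2\le D^*(A)\le\log N .
\end{equation}
The main result of this paper says that an efficient algorithm can know essentially nothing more. For every $\epsilon>0$, a deterministic quasi-polynomial time reduction from 3SAT produces matrices with
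\[
D^*(A)\ge(1-\epsilon)\log N\qquad\text{or}\qquad D^*(A)\le\log 2+\epsilon ,
\]
according to whether the formula is satisfiable or not (Theorem~\ref{thm:main}). The same matrices have a corresponding gap for the Bregman divergences of the Tsallis entropies. With a polynomial time reduction, $\log2+\epsilon$ is separated from any constant (Theorem~\ref{thm:NP}).

No hardness result for Problem~\ref{prob:D} seems to have been published, even for exact computation. The closest work concerns other problems. Minimizing the entropy over a transportation polytope is NP-hard~\cite{KSS}, and the approximability of that problem is studied in~\cite{Couplings}. The inapproximability of the $L_1\to L_2$ distortion of a subspace is the subject of~\cite{Bhattiprolu}. The hardness of parameter estimation in~\cite{BGS} concerns models with exponentially many states. Here, by contrast, all $N$ columns of $A$ are part of the input, and evaluating $D(P\|\Ecal_A)$ is a convex problem of polynomial size.

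The proof has two steps. The first commits to a truth assignment by a hash tree, as in the work of Merkle~\cite{Merkle} and Kilian~\cite{Kilian}, but uses no cryptographic assumption. The hash function is a lossless expander, and a bound on the entropy of the root replaces the bound on the running time of the prover. Thus either the formula is satisfiable, or the root has almost full entropy. This argument tolerates only a little negative mass, whereas $\Ncal$ is a linear space and $\ol D$ has to be bounded on all of it. The second step removes the restriction. Random erasures contract the vectors with much negative mass, the resulting norm inequality is raised to a tensor power, and an extractor makes the outcome uniform. Tensor powers and extractors are established tools for amplifying hardness; see~\cite{BGGLT} and~\cite{Zuckerman}, respectively.

Section~\ref{sec:prelim} collects the results that are used without proof. Section~\ref{sec:schemes} introduces schemes, the objects that connect the two steps. Sections~\ref{sec:tree} and~\ref{sec:G} carry out the two steps. Section~\ref{sec:hardness} contains the main theorems, and Section~\ref{sec:comparison} compares them to the bounds~\eqref{eq:trivial}.

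\section{Preliminaries: divergences, expanders and extractors}
\label{sec:prelim}

Logarithms are natural unless a base is shown, and $[d]=\{1,\dots,d\}$. A vector $v\in\Rb^X$ is treated as a signed measure, with positive and negative parts $v^+$ and $v^-$. Its $\ell_1$-norm is $\|v\|$, its total mass is $\sigma(v)=\sum_x v(x)$, and its \emph{defect} is
\[
\df(v)\triangleq\|v\|-|\sigma(v)| .
\]
If $\sigma(v)\ge0$, then $\df(v)=2\|v^-\|$. The image of $v$ under a map $\pi$ is written $\pi v$. The uniform pm on $X$ is $U_X$, and $H$ is the Shannon entropy.

For $0<q<1$ let $\beta_q(x)=(x^q-x)/(q-1)$ on $[0,1]$, continued to a smooth strictly convex function whose derivative tends to $+\infty$. In the sense of~\cite{RauhMatus}, $\beta_q$ defines a Bregman divergence $B_q$ and a Bregman family $\Ecal_{A,q}$ with design matrix $A$. Put $B_q^*(A)=\max_P B_q(P,\Ecal_{A,q})$. The Tsallis entropy is $H_q(P)=(\sum_zP(z)^q-1)/(1-q)$. It takes values between $0$ and $\Lambda_q(N)\triangleq(N^{1-q}-1)/(1-q)$.

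\begin{proposition}\label{prop:known}
Let $P$ and $Q$ run over the pairs of pm's on $Z$ with $P-Q\in\Ncal$.
\begin{enumerate}
\item $D^*(A)=\max\,[H(Q)-H(P)]$ and $B_q^*(A)=\max\,[H_q(Q)-H_q(P)]$.
\item If $\Ncal\neq\{0\}$, then $D^*(A)=\log\big(1+\exp\ol D^*(A)\big)$.
\end{enumerate}
\end{proposition}
The first statement follows from~\cite[Proposition~2.2 and Corollary~2.6]{RauhMatus}, and the second from~\cite[Lemma~2 and Theorem~3]{Rauh11}. Since $\ol D$ is odd, they imply~\eqref{eq:trivial}. They also give $B_q^*(A)\le\Lambda_q(N)$.

\begin{theorem}[PCP theorem~\cite{AS,ALMSS}]\label{thm:PCP}
There are a rational $\gamma\in(0,1)$ and a polynomial time algorithm that maps each 3SAT instance to a formula $\varphi$ in conjunctive normal form, with three distinct variables in each clause, as follows. If the instance is satisfiable, then so is $\varphi$. Otherwise, every assignment violates at least a fraction $\gamma$ of the clauses of $\varphi$.
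\end{theorem}
Below, $\varphi$ always denotes such a formula.

\begin{theorem}[{\cite[Theorems~1.3 and~1.5]{GUV}}]\label{thm:GUV}
Fix $0<\eta<1$. The following maps exist and can be evaluated in polynomial time.
\begin{enumerate}
\item For $2\le K\le 2^a$ and $0<\zeta<1$, a map $\Gamma$ from $\{0,1\}^a\times[d]$ to a set of size at most $d^2K^{1+\eta}$, where $d=O\big((a\log K/\zeta)^{1+1/\eta}\big)$, such that $|\Gamma(I\times[d])|\ge(1-\zeta)d|I|$ whenever $|I|\le K$.
\item For integers $1\le k\le a$ and $0<\zeta<1$, a map $\Ext:\{0,1\}^a\times\{0,1\}^{d'}\to\{0,1\}^{\lceil(1-\eta)k\rceil}$, where $d'=O(\log(a/\zeta))$, such that for every pm $P$ with entries at most $2^{-k}$ the image of $P\otimes U_{\{0,1\}^{d'}}$ is within $\ell_1$-distance $2\zeta$ of the uniform pm.
\end{enumerate}
\end{theorem}

All subspaces and linear maps that are constructed below are rational. Gaussian elimination passes between equations and spanning sets in polynomial time.

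\section{Schemes and their soundness}
\label{sec:schemes}

A \emph{scheme} consists of a finite set $X$, a subspace $V\subseteq\Rb^X$ and a map $\pi:X\to S\times R$. Here, $S$ is a finite set of \emph{seeds}, and $R=\{0,1\}^m$ is the set of \emph{outputs}, with $m\ge2$. For $f\in\Rb^{S\times R}$ put $f_s=f(s,\cdot)$ and
\[
h(f)\triangleq\sum_{s,r}|f(s,r)|\log\frac{\|f_s\|}{|f(s,r)|} .
\]
Thus, $h(f)/\|f\|$ is the conditional entropy of the output given the seed under the pm $|f|/\|f\|$.

The scheme is \emph{complete} if $V$ contains a pm $v$ with $h(\pi v)=0$, that is, a pm under which the output is a function of the seed. For $0<\rho\le1$ and $C\ge1$, the scheme is \emph{$(\rho,C)$-sound} if
\begin{equation}\label{eq:sound}
h(\pi v)\ge\big(\rho\|v\|-C\df(v)\big)\log|R|\qquad\text{for all }v\in V .
\end{equation}
This condition does not change when $v$ is replaced by $-v$, so it suffices to check it for $\sigma(v)\ge0$.

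\begin{lemma}\label{lem:clause}
From $\varphi$ one can construct in polynomial time a scheme with $m=3$ that is complete if $\varphi$ is satisfiable and $(\gamma/3,1)$-sound otherwise.
\end{lemma}
\begin{proof}
Let $S$ be the set of clauses, let $X=S\times R$, and let $\pi$ be the identity. Read $(c,r)$ as an assignment $r$ to the variables of $c$. Consider families of signed measures $\mu_c$ on $R$ with a common total mass $\sigma$, such that $\mu_c$ vanishes at the assignment that violates $c$, and such that the marginal $\mu_x$ of a variable $x$ is the same in all clauses that contain $x$. Let $V$ consist of the vectors $v(c,r)=\mu_c(r)/|S|$. A satisfying assignment gives a family of point measures, which shows completeness.

Let $\varphi$ be unsatisfiable, and let $\sigma\ge0$. Assign to each variable $x$ a value of $\mu_x$-mass at least $\sigma/2$, and let $c$ be a clause that is violated by this assignment. Any $r$ with $\mu_c(r)\neq0$ differs from the assignment at some variable $x$. Hence,
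\[
\mu_c(r)\le\mu_x(r_x)+\|\mu_c^-\|\le\sigma/2+\|\mu_c^-\|=\|\mu_c\|/2 .
\]
Also, $-\mu_c(r)\le\|\mu_c^-\|\le\|\mu_c\|/2$. Therefore, $c$ contributes at least $\sigma\log2/|S|$ to $h(v)$. It follows that $h(v)\ge\gamma\sigma\log2=\frac\gamma3(\|v\|-\df(v))\log|R|$.
\end{proof}

The next lemma serves to make $\log|X|$ almost as small as $\log|R|$.

\begin{lemma}\label{lem:batch}
For fixed $b\ge1$, any scheme $(X,V,\pi)$ can be transformed in polynomial time into a scheme $(X',V',\pi')$ with seeds $S^b$, outputs $R^b$ and $|X'|=b\,|X|\,(|S||R|)^{b-1}$. The transformation preserves completeness and $(\rho,C)$-soundness.
\end{lemma}
\begin{proof}
Let $X'$ be the disjoint union of the sets $(S\times R)^{j-1}\times X\times(S\times R)^{b-j}$ for $j\in[b]$, and let $\pi'$ apply $\pi$ to the factor $X$. For $\mu\in V^{\otimes b}\subseteq\Rb^{X^b}$ let $\mu_j$ be the image of $\mu$ under the map that applies $\pi$ to all factors except the $j$th. Let $V'$ consist of the vectors $v'=\frac1b(\mu_1,\dots,\mu_b)$. Then $\pi'v'=\pi^{\otimes b}\mu$ and $\sigma(v')=\sigma(\mu)$. Completeness follows by taking $\mu=v^{\otimes b}$.

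Fixing the values $w\in(S\times R)^{b-1}$ of the other factors in $\mu_j$ gives a vector $\mu_{j,w}\in V$. Use the chain rule for the pm proportional to $|\pi^{\otimes b}\mu|$, and condition the $j$th output on all other outputs. This gives
\[
h(\pi'v')\ge\sum_j\sum_w h(\pi\mu_{j,w}) .
\]
Moreover, $\sum_w\|\mu_{j,w}\|=\|\mu_j\|$ and $\sum_w\df(\mu_{j,w})\le\|\mu_j\|-|\sigma(\mu)|$. By~\eqref{eq:sound}, the right hand side is at least $\big(\rho\|v'\|-C\df(v')\big)\,b\log|R|$.
\end{proof}

\section{The hash tree scheme}
\label{sec:tree}

This section constructs schemes with $\rho$ close to one. Let $\varphi$ have at most $2^\ell$ clauses and exactly $2^\ell$ variables; unused variables may be added.

\begin{theorem}\label{thm:tree}
Fix a rational $0<\eta<1/3$. For all large $\ell$, one can construct from $\varphi$ in time $2^{O(\ell^2)}$ a scheme with
\[
m=\ell^2,\qquad |S|=2^{O(\ell\log\ell)},\qquad |X|\le2^{4m+O(\ell\log\ell)} .
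\]
It is complete if $\varphi$ is satisfiable, and otherwise it is $(1-3\eta,C)$-sound with $C=1+10\ell/\gamma$.
\end{theorem}

The proof rests on the following lemma, which says that a short list of hash values can be inverted for most seeds. Ordering the points by their weights is a device from sparse recovery~\cite{BGIKS}.

\begin{lemma}\label{lem:decode}
Let $\Gamma:R^2\times[d]\to R$ satisfy $|\Gamma(I\times[d])|\ge(1-\zeta)d|I|$ whenever $|I|\le K$, and let $L\le\zeta K$. For every nonnegative measure $w$ on $R^2$ there are maps $\dec_j:R\to R^2$, $j\in[d]$, such that all sets $\Lcal_1,\dots,\Lcal_d\subseteq R$ of size at most $L$ satisfy
\[
\frac1d\sum_{j}w\big\{y:\ \Gamma(y,j)\in\Lcal_j\ \text{and}\ \dec_j(\Gamma(y,j))\neq y\big\}\le2\zeta\|w\| .
\]
\end{lemma}
\begin{proof}
Order $R^2$ by decreasing values of $w$. Let $\dec_j(z)$ be the first $y$ with $\Gamma(y,j)=z$, and choose it arbitrarily if there is none. Call $(y,j)$ \emph{bad} if $y$ belongs to the $j$th set in the sum. Since $w$ is a nonnegative combination of indicator functions of initial segments, it suffices to show that $I\times[d]$ contains at most $2\zeta d|I|$ bad pairs for every initial segment $I$.

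For any set $I$, call $(y,j)\in I\times[d]$ \emph{repeated} if $\Gamma(y',j)=\Gamma(y,j)$ for an earlier $y'\in I$. The number of pairs that are not repeated is $\sum_j|\Gamma(I\times\{j\})|\ge|\Gamma(I\times[d])|$. So if $|I|\le K$, then at most $\zeta d|I|$ pairs are repeated. In an initial segment every bad pair is repeated, and this settles the case $|I|\le K$.

Let $|I|>K$. Any subset of $I$ of size $K$ has at most $dL+\zeta dK\le2\zeta dK$ pairs with $\Gamma(y,j)\in\Lcal_j$. Averaging over these subsets shows that $I$ has at most $2\zeta d|I|$ such pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $R=\{0,1\}^m$ with $m=\ell^2$, and put
\[
\zeta=\frac{\eta\gamma}{8\ell},\qquad K=2^{\lfloor(1-2\eta)m\rfloor},\qquad L=\lfloor\zeta K\rfloor .
\]
Theorem~\ref{thm:GUV} provides a map $\Gamma$ on $R^2\times[d]$ with $d=\ell^{O(1)}$. For large $\ell$, the inequality $d^2K^{1+\eta}\le2^m$ holds, so $\Gamma$ may be taken to have values in $R$. For large $\ell$, also
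\begin{equation}\label{eq:L}
(1-\eta)\log L\ge(1-3\eta)\log|R| .
\end{equation}

\smallskip\noindent\emph{Construction.}
A \emph{cell} of level $i\in\{0,\dots,\ell\}$ is a triple $g=(i,a,\tau)$ with $a\in[2^{\ell-i}]$ and $\tau\in[d]^i$. The cells of level $0$ are identified with the variables of $\varphi$. For $i\ge1$, the ordered pair $\ch(g)$ of \emph{children} of $g$ consists of $(i-1,2a-1,\tau')$ and $(i-1,2a,\tau')$, where $\tau'=(\tau_1,\dots,\tau_{i-1})$. It is essential that $\ch(g)$ does not depend on $\tau_i$. Let $S=[d]^\ell$. Each seed $s$ selects the cells $(i,a,(s_1,\dots,s_i))$. They form a binary tree with root $o_s=(\ell,1,s)$, whose leaves are the variables.

Cells are labelled by elements of $R$. A labelling $\omega$ is subject to two kinds of \emph{rules}:
\begin{enumerate}
\item $\omega(g)=\Gamma\big(\omega(\ch(g)),\tau_i\big)$ for each cell $g=(i,a,\tau)$ with $i\ge1$.
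\item For each clause, the first bits of the labels of its variables satisfy the clause.
\end{enumerate}
A \emph{local system} assigns a signed measure $\mu_J$ on $R^J$ to each set $J$ of at most four cells, subject to two conditions. First, $\mu_J$ vanishes at each labelling that breaks a rule whose cells all lie in $J$. Second, $\mu_{J'}$ is the marginal of $\mu_J$ whenever $J'\subseteq J$. This is the relaxation of Sherali and Adams~\cite{SheraliAdams} without the nonnegativity constraints. It is given by $2^{O(\ell^2)}$ linear equations.

A \emph{test} consists of a seed $s$, a clause $c$ and one of the following $3\ell+1$ sets of cells:
\[
J_0=\{o_s\}\cup c,\qquad J_{x,i}=\{o_s,g_{x,i}\}\cup\ch(g_{x,i})\quad(x\in c,\ i\in[\ell]) .
\]
Here, $c$ is identified with its set of variables, and $g_{x,i}$ is the ancestor of $x$ of level $i$ in the tree of $s$. The sets are counted with multiplicity. Let $X$ be the set of pairs of a test and a labelling $\omega$ of its set $J$, and let $\pi$ map such a pair to $(s,\omega(o_s))$. A local system defines a vector $v\in\Rb^X$, whose entries are the numbers $\mu_J(\omega)$ divided by the number of tests. Let $V$ be the space of these vectors. Then $\pi v(s,r)=\mu_{o_s}(r)/|S|$, and $\|v\|$ and $\|v^-\|$ are the averages of $\|\mu_J\|$ and $\|\mu_J^-\|$ over all tests. The bounds on the sizes and on the running time follow.

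\smallskip\noindent\emph{Completeness.}
A satisfying assignment extends, level by level, to a labelling of all cells that obeys all rules. The point measures at its restrictions form a local system, and the corresponding pm $v$ has $h(\pi v)=0$.

\smallskip\noindent\emph{Soundness.}
Let $\varphi$ be unsatisfiable, and let $v\in V$ come from a local system with $\sigma(v)\ge0$. For each pair $\ch(g)$ of children, fix the maps $\dec_j$ that Lemma~\ref{lem:decode} provides for $w=|\mu_{\ch(g)}|$. For $s\in S$ and $r\in R$ define a labelling $\omega_{s,r}$ of the tree of $s$ from the top down. The root gets the label $r$. If a cell of level $i$ has the label $z$, then its children get the labels $\dec_{s_i}(z)$, computed with the maps that belong to this pair of children. Let $\Lcal_s$ consist of $L$ labels $r$ with the largest values of $|\mu_{o_s}(r)|$.

Fix $s$, $c$ and $x\in c$, and put $g_{x,0}=x$. For $0\le i\le\ell$ let $E_{x,i}$ be the event that
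\[
r\triangleq\omega(o_s)\in\Lcal_s\qquad\text{and}\qquad\omega(g_{x,i})\neq\omega_{s,r}(g_{x,i}) .
\]
This event has the same signed mass $e_{x,i}$ under all $\mu_J$ with $o_s,g_{x,i}\in J$. Clearly, $e_{x,\ell}=0$. For $i\ge1$ let $F_{x,i}$ be the event that the pair $y=\omega(\ch(g_{x,i}))$ satisfies
\[
\Gamma(y,s_i)\in\{\omega_{s,r}(g_{x,i}):r\in\Lcal_s\}\qquad\text{and}\qquad\dec_{s_i}(\Gamma(y,s_i))\neq y .
\]
If a labelling of $J_{x,i}$ obeys the rule for $g_{x,i}$ and lies in $E_{x,i-1}\setminus E_{x,i}$, then it lies in $F_{x,i}$. Therefore, $1_{E_{x,i}}+1_{F_{x,i}}-1_{E_{x,i-1}}$ takes values in $[0,2]$ on the support of $\mu_{J_{x,i}}$. Integration gives
\begin{equation}\label{eq:step}
e_{x,i-1}\le e_{x,i}+|\mu_{\ch(g_{x,i})}|(F_{x,i})+2\|\mu^-_{J_{x,i}}\| .
\end{equation}
The measure $\mu_{\ch(g_{x,i})}$ does not depend on $s_i$. Apply Lemma~\ref{lem:decode} to the average over $s_i$, with the other coordinates of $s$ fixed. Since marginalization does not increase the norm,
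\begin{equation}\label{eq:fail}
\Eb_s\,|\mu_{\ch(g_{x,i})}|(F_{x,i})\le2\zeta\,\Eb_s\|\mu_{J_{x,i}}\| .
\end{equation}

Let $\Lcal_{s,c}$ be the set of all $r\in\Lcal_s$ for which the first bits of the leaf labels of $\omega_{s,r}$ violate $c$. The function $\sum_{x\in c}1_{E_{x,0}}-1_{\{\omega(o_s)\in\Lcal_{s,c}\}}$ takes values in $[0,3]$ on the support of $\mu_{J_0}$. Together with $|\mu_{o_s}|=\mu_{o_s}+2\mu_{o_s}^-$ and $\|\mu_{o_s}^-\|\le\|\mu_{J_0}^-\|$, this yields
\begin{equation}\label{eq:clause}
|\mu_{o_s}|(\Lcal_{s,c})\le\sum_{x\in c}e_{x,0}+5\|\mu_{J_0}^-\| .
\end{equation}
Each $r\in\Lcal_s$ lies in $\Lcal_{s,c}$ for at least a fraction $\gamma$ of the clauses. Sum~\eqref{eq:step} over $i$, insert the result into~\eqref{eq:clause}, average over $s$ and $c$, and use~\eqref{eq:fail}:
\[
\gamma\,\Eb_s|\mu_{o_s}|(\Lcal_s)\le(3\ell+1)\big(2\zeta\|v\|+5\|v^-\|\big)\le\gamma\eta\|v\|+10\ell\df(v) .
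\]
If $r\notin\Lcal_s$, then $|\mu_{o_s}(r)|\le\|\mu_{o_s}\|/L$. Moreover, $\|\pi v\|\ge\sigma(v)=\|v\|-\df(v)$. Hence,
\[
h(\pi v)\ge\big(\|\pi v\|-\Eb_s|\mu_{o_s}|(\Lcal_s)\big)\log L\ge\big((1-\eta)\|v\|-C\df(v)\big)\log L .
\]
Now~\eqref{eq:L} and $L\le|R|$ imply~\eqref{eq:sound}.
\end{proof}

\section{The operator $G$ and its norm}
\label{sec:G}

The inequality~\eqref{eq:sound} says nothing about vectors with a large defect. The next theorem turns it into a bound that holds for all vectors.

\begin{theorem}\label{thm:G}
Fix rational numbers $\eta,\rho$ with $0<4\eta<\rho\le1$. Let $(X,V,\pi)$ be a scheme, and let $t$ be an integer such that $k\triangleq\lfloor(\rho-4\eta)mt\rfloor\ge2$. Put $I=(S\cup\{\bot\})^t$ and $\Omega=\{0,1\}^{m'}$, where $m'=\lceil(1-\eta)(k-1)\rceil$. In time polynomial in the size of the scheme and in $(|X|+|I|^{1/t}|R|)^t$, one can construct a linear map $G:V^{\otimes t}\to\Rb^{I\times\Omega}$ with the following properties:
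\begin{enumerate}
\item $\sigma((G\mu)_i)=0$ for all $\mu\in V^{\otimes t}$ and $i\in I$.
\item If the scheme is complete, then there are pm's $\mu\in V^{\otimes t}$, $w$ on $I$ and $P_i$ on $\Omega$ such that $(G\mu)_i=w(i)(P_i-U_\Omega)$, and each $P_i$ is supported on $(mt)^{O(1)}$ points.
\item If the scheme is $(\rho,C)$-sound, then $\|G\mu\|\le\delta\|\mu\|$ for all $\mu\in V^{\otimes t}$, where
\[
\delta=2\exp\big(-\eta^2t/(2C)\big)+8(mt)^{-2} .
\]
\end{enumerate}
\end{theorem}

The proof needs two lemmas. Add a new seed $\bot$, fix $r_0\in R$, and let $1_{(\bot,r_0)}$ be the point measure at $(\bot,r_0)$. The map
\[
Tv\triangleq(1-\eta)\,\pi v+\eta\,\sigma(v)\,1_{(\bot,r_0)}
\]
erases the seed and the output with probability $\eta$. Put
\[
\lambda=\log|R|,\qquad\kappa=\frac{\eta}{C\lambda},\qquad p=1+\kappa,\qquad\theta=1-\frac1p=\frac\kappa p .
\]
Then $\lambda\ge2\log2$, $1<p\le2$ and $\kappa/2\le\theta\le\kappa$. For a function $f$ of a seed and an output, let $\|f\|_{1,p}=\sum_s\|f_s\|_p$.

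\begin{lemma}\label{lem:one}
If the scheme is $(\rho,C)$-sound, then $\|Tv\|_{1,p}\le\alpha\|v\|$ for all $v\in V$, where $\alpha=\exp(-\theta\lambda(\rho-3\eta))$.
\end{lemma}
\begin{proof}
Let $P$ be a pm on $R$, and let $\iota=-\log P(r)$, where $r$ has the distribution $P$. For $x\ge0$, the probability that $\iota>\lambda+x$ is at most $e^{-x}$. Hence, $\Eb\iota^2\le\lambda^2+2\lambda+2\le4\lambda^2$, and
\[
\|P\|_p^p=\Eb e^{-\kappa\iota}\le1-\kappa H(P)+2\kappa^2\lambda^2 .
\]
From $y^{1/p}\le1+(y-1)/p$ and $\kappa\lambda\le\eta$ it follows that $\|P\|_p\le1+2\theta\lambda\eta-\theta H(P)$. Apply this to each $|(\pi v)_s|$, after normalization, and sum over $s$. By $\|\pi v\|\le\|v\|$ and~\eqref{eq:sound},
\[
\|\pi v\|_{1,p}\le\big(1-\theta\lambda(\rho-2\eta)\big)\|v\|+\theta\lambda C\df(v) .
\]
Now $\|Tv\|_{1,p}=(1-\eta)\|\pi v\|_{1,p}+\eta\|v\|-\eta\df(v)$. Since $\theta\lambda C\le\eta$, the terms with the defect have a nonpositive sum. The claim follows from $(1-\eta)(\rho-2\eta)\ge\rho-3\eta$.
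\end{proof}

The use of stable random variables in the next proof is due to Marcinkiewicz and Zygmund~\cite{MZ}.

\begin{lemma}\label{lem:tensor}
If the scheme is $(\rho,C)$-sound, then $\|T^{\otimes t}\mu\|_{1,p}\le\alpha^t\|\mu\|$ for all $\mu\in V^{\otimes t}$. Here, the seeds range over $I$ and the outputs over $R^t$.
\end{lemma}
\begin{proof}
Let $\xi_j$ be independent symmetric $p$-stable random variables with $\Eb|\xi_j|=1$. Then $\Eb|\sum_jc_j\xi_j|=\|c\|_p$ for every real vector $c$. For a finite family of vectors $v_j\in V$, apply Lemma~\ref{lem:one} to $v=\sum_j\xi_jv_j$ and take expectations. By Jensen's inequality, $\Eb\|(Tv)_s\|_p\ge\big\|\Eb|(Tv)_s|\big\|_p$. Therefore,
\begin{equation}\label{eq:MZ}
\sum_s\Big(\sum_{r,j}|Tv_j(s,r)|^p\Big)^{1/p}\le\alpha\sum_x\Big(\sum_j|v_j(x)|^p\Big)^{1/p} .
\end{equation}
Let $f^{(i)}$ be obtained from $\mu$ by applying $T$ to the first $i$ factors. Let $n_i$ be the sum over $s_1,\dots,s_i,x_{i+1},\dots,x_t$ of the $p$-norm of $f^{(i)}$ with respect to $(r_1,\dots,r_i)$. Fix $s_1,\dots,s_{i-1},x_{i+1},\dots,x_t$. As a function of $x_i$, the array $f^{(i-1)}$ is then a family of vectors in $V$, indexed by $j=(r_1,\dots,r_{i-1})$. Summing~\eqref{eq:MZ} over the fixed coordinates gives $n_i\le\alpha n_{i-1}$. Finally, $n_0=\|\mu\|$ and $n_t=\|T^{\otimes t}\mu\|_{1,p}$.
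\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
Let $\Ext:R^t\times\{0,1\}^{d'}\to\Omega$ be the map of Theorem~\ref{thm:GUV} for the parameters $a=mt$, $k-1$ and $\zeta=(mt)^{-2}$. Then $2^{d'}=(mt)^{O(1)}$. For $g\in\Rb^{R^t}$ and $\mu\in V^{\otimes t}$ define
\[
\Phi g=\Ext\big(g\otimes U_{\{0,1\}^{d'}}\big)-\sigma(g)U_\Omega,\qquad(G\mu)_i=\Phi\big((T^{\otimes t}\mu)_i\big) .
\]
The first statement is clear. For the second, take $\mu=v^{\otimes t}$, where $v\in V$ is a pm with $h(\pi v)=0$. Each $(T^{\otimes t}\mu)_i$ is then a multiple $w(i)$ of a point measure, and $P_i$ is supported on at most $2^{d'}$ points.

For the third statement, note first that $\|\Phi g\|\le2\|g\|$ for all $g$. Suppose that $0\le g\le2^{-k}$ and $\|g\|\le1$. Both $U_{R^t}$ and $g+(1-\|g\|)U_{R^t}$ are pm's with entries at most $2^{1-k}$, and so $\|\Phi g\|\le4\zeta$. Splitting into positive and negative parts shows that
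\begin{equation}\label{eq:light}
\|\Phi g\|\le8\zeta\qquad\text{whenever }|g|\le2^{-k}\text{ and }\|g\|\le1 .
\end{equation}
Let $f=T^{\otimes t}\mu$. Write $f_i=f_i'+f_i''$, where $f_i'$ retains $2^k$ entries of largest absolute value. The entries of $f_i''$ are at most $2^{-k}\|f_i\|$ in absolute value, so $\|\Phi f_i''\|\le8\zeta\|f_i\|$ by~\eqref{eq:light}. By H\"older's inequality and Lemma~\ref{lem:tensor},
\[
\sum_i\|f_i'\|\le2^{k\theta}\|f\|_{1,p}\le e^{\theta\lambda t(\rho-4\eta)}\alpha^t\|\mu\|=e^{-\theta\lambda\eta t}\|\mu\| .
\]
Since $\theta\lambda\ge\eta/(2C)$ and $\|f\|\le\|\mu\|$, it follows that $\|G\mu\|\le\delta\|\mu\|$.
\end{proof}

\section{Hardness of the maximization problems}
\label{sec:hardness}

The following two theorems are the main results.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$ and $0<q<1$. There is a deterministic algorithm that maps each 3SAT instance of length $n$, in time $2^{O(\log^4n)}$, to an integer matrix $A$ with $N$ columns such that:
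\begin{enumerate}
\item If the instance is satisfiable, then
\[
D^*(A)\ge(1-\epsilon)\log N\qquad\text{and}\qquad B_q^*(A)\ge(1-\epsilon)\Lambda_q(N) .
\]
\item If the instance is unsatisfiable, then
\[
D^*(A)\le\log2+\epsilon\qquad\text{and}\qquad B_q^*(A)\le\epsilon\Lambda_q(N) .
\]
\end{enumerate}
Moreover, $N$ can be required to exceed any given constant.
\end{theorem}

\begin{theorem}\label{thm:NP}
For all $\epsilon>0$ and $K>\log2+\epsilon$, it is NP-hard to distinguish the integer matrices with $D^*(A)\ge K$ from those with $D^*(A)\le\log2+\epsilon$.
\end{theorem}

Both proofs obtain $A$ in the same way. Let $W\subseteq\Rb^Y$ be a rational subspace, let $\eta>0$ be rational, and let $G:W\to\Rb^{I\times\Omega}$ be a rational linear map with $\sigma((G\mu)_i)=0$ for all $\mu$ and $i$. Let $Z$ be the disjoint union of $I\times\Omega$ and two copies of $Y$, and put
\begin{equation}\label{eq:N}
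\Ncal=\big\{(G\mu,\ \eta\mu,\ -\eta\mu):\mu\in W\big\}\subseteq\Rb^Z .
\end{equation}
Let the rows of $A$ be an integer basis of $\Ncal^\perp$. All vectors in~\eqref{eq:N} have total mass zero, so~\eqref{eq:N} is the space $\Ncal$ of Problem~\ref{prob:Dbar}. The last two blocks count in the norm of a vector, but they cancel in $\ol D$.

\begin{lemma}\label{lem:family}
\begin{enumerate}
\item Suppose that $(G\mu)_i=w(i)(P_i-U_\Omega)$ for pm's $\mu\in W$, $w$ and $P_i$, where each $P_i$ is supported on at most $L$ points. Then $D^*(A)\ge\frac1{1+\eta}\log(|\Omega|/L)$.
\item Suppose that $\|G\mu\|\le\delta\|\mu\|$ for all $\mu\in W$. Then $D^*(A)\le\log2+\frac\delta{2\eta}\log|\Omega|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first statement, consider the pm's
\begin{equation}\label{eq:PQ}
P=\frac{\big((w(i)P_i)_i,\ \eta\mu,\ 0\big)}{1+\eta},\qquad Q=\frac{\big((w(i)U_\Omega)_i,\ 0,\ \eta\mu\big)}{1+\eta} .
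\end{equation}
Then $P-Q\in\Ncal$ and $H(Q)-H(P)=\frac1{1+\eta}\sum_iw(i)(\log|\Omega|-H(P_i))$. Now apply Proposition~\ref{prop:known}.

For the second statement, assume that $\Ncal\neq\{0\}$, since otherwise $D^*(A)=0$. If $g\in\Rb^\Omega\setminus\{0\}$ has total mass zero, then $2\ol D(g)/\|g\|$ is a difference of two entropies of pm's on $\Omega$. Thus, $\ol D(g)\le\frac12\|g\|\log|\Omega|$. Let $u=(G\mu,\eta\mu,-\eta\mu)$ have norm $2$. Then $\|\mu\|\le1/\eta$, and
\[
\ol D(u)=\sum_i\ol D\big((G\mu)_i\big)\le\frac12\|G\mu\|\log|\Omega|\le\frac\delta{2\eta}\log|\Omega| .
\]
The claim follows from Proposition~\ref{prop:known}, because $\log(1+e^x)\le\log2+x$ for $x\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:NP}]
Apply Theorem~\ref{thm:G} to the scheme of Lemma~\ref{lem:clause}, with $\rho=\gamma/3$, $C=1$ and $\eta=\gamma/24$. Define $A$ by~\eqref{eq:N} with $W=V^{\otimes t}$. For fixed $t$, this takes polynomial time. The numbers $|\Omega|$ and $\delta$ and the bound $L=t^{O(1)}$ on the supports do not depend on $\varphi$. As $t\to\infty$, one has $\log|\Omega|=\Theta(t)$ and $\delta=O(t^{-2})$. Hence, $\log(|\Omega|/L)\to\infty$ and $\delta\log|\Omega|\to0$. By Lemma~\ref{lem:family}, a large constant $t$ gives the required gap.
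\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a rational $0<\eta<\min(\epsilon,1)/20$. The formula $\varphi$ of Theorem~\ref{thm:PCP} has $\ell=O(\log n)$, and $\ell$ may be assumed to exceed any given constant. All asymptotic statements refer to $\ell\to\infty$.

Apply Theorem~\ref{thm:tree}, and then Lemma~\ref{lem:batch} with $b=\lceil1/\eta\rceil$. The result is a scheme $(X,V,\pi)$ with
\[
m=b\ell^2,\qquad|S|=2^{o(m)},\qquad|X|\le2^{(b+3)\ell^2+o(m)}\le2^{(1+4\eta)m} .
\]
It is complete if $\varphi$ is satisfiable, and otherwise it is $(1-3\eta,O(\ell))$-sound. Apply Theorem~\ref{thm:G} with $\rho=1-3\eta$ and $t=\ell^2$. Put $M=mt=b\ell^4$, $Y=X^t$ and $W=V^{\otimes t}$. Then
\[
|I|=2^{o(M)},\qquad|Y|\le2^{(1+4\eta)M},\qquad(1-8\eta)M\le m'\le M,\qquad\delta=O(M^{-2}) .
\]

Next, forget the seeds and append uniform bits. That is, let $M'=\lceil(1+5\eta)M\rceil$ and $\Omega'=\{0,1\}^{M'}$, and define $G':W\to\Rb^{\Omega'}$ by
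\[
G'\mu=\Big(\sum_{i\in I}(G\mu)_i\Big)\otimes U_{\{0,1\}^{M'-m'}} .
\]
Define $A$ by~\eqref{eq:N} for $G'$, with an index set that has one element. The construction takes time $2^{O(\ell^4)}$. Since $|Y|=o(|\Omega'|)$, the number of columns is $N=(1+o(1))|\Omega'|$.

Let $\varphi$ be satisfiable. Then $G'\mu=P_0-U_{\Omega'}$ for pm's $\mu\in W$ and $P_0$. The support of $P_0$ has size at most
\[
L=|I|\,M^{O(1)}\,2^{M'-m'}\le2^{14\eta M}\le|\Omega'|^{14\eta} .
\]
By Lemma~\ref{lem:family}, $D^*(A)\ge\frac{1-14\eta}{1+\eta}\log|\Omega'|\ge(1-\epsilon)\log N$. The pm's in~\eqref{eq:PQ} also satisfy
\[
\sum_zQ(z)^q-\sum_zP(z)^q\ge\frac{|\Omega'|^{1-q}-L^{1-q}}{(1+\eta)^q}\ge(1-\eta-o(1))N^{1-q} .
\]
By Proposition~\ref{prop:known}, $B_q^*(A)\ge(1-\epsilon)\Lambda_q(N)$.

Let $\varphi$ be unsatisfiable. Then $\|G'\mu\|\le\|G\mu\|\le\delta\|\mu\|$ for all $\mu\in W$. Since $\delta\log|\Omega'|=O(1/M)$, Lemma~\ref{lem:family} gives $D^*(A)\le\log2+\epsilon$. Finally, let $P$ and $Q$ be pm's whose difference is $u=(G'\mu,\eta\mu,-\eta\mu)$. Then $\|u\|\le2$ and $\|G'\mu\|\le\delta/\eta$. The subadditivity of $x\mapsto x^q$ and H\"older's inequality give
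\[
\sum_zQ(z)^q-\sum_zP(z)^q\le\sum_z|u(z)|^q\le(\delta/\eta)^q|\Omega'|^{1-q}+2^q(2|Y|)^{1-q}=o(N^{1-q}) .
\]
Therefore, $B_q^*(A)\le\epsilon\Lambda_q(N)$.
\end{proof}

\section{Comparison to the trivial bounds}
\label{sec:comparison}

Linear algebra decides whether $\Ncal=\{0\}$. If this is not the case, then by~\eqref{eq:trivial} the answer $\log N$ is correct within the factor $\log_2N$, and the answer $\frac12\log N$ is correct within the additive error $\frac12\log N$. Both guarantees are optimal, including their leading constants.

\begin{corollary}\label{cor:optimal}
Assume that 3SAT cannot be solved in deterministic time $2^{O(\log^4n)}$, and let $0<\epsilon<1/2$. Then no polynomial time algorithm does any of the following:
\begin{enumerate}
\item Approximate $D^*(A)$ within the factor $(1-\epsilon)\log_2N$ for all large $N$.
\item Approximate $D^*(A)$ within the additive error $(\frac12-\epsilon)\log N$.
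\item Find a rational $u\in\Ncal$ with $\|u\|=2$ and $\ol D(u)\ge\epsilon$ whenever $\ol D^*(A)\ge(1-\epsilon)\log N$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\epsilon'=\epsilon/10$ and large $N$. The two bounds on $D^*(A)$ have a ratio larger than $(1-\epsilon)\log_2N$ and a difference larger than $(1-2\epsilon)\log N$. This proves the first two statements.

For the third, use Proposition~\ref{prop:known} and $\log2+x/2\le\log(1+e^x)\le\log2+x$ for $x\ge0$. Satisfiable instances have $\ol D^*(A)\ge(1-\epsilon)\log N$. Unsatisfiable instances have $\Ncal=\{0\}$ or $\ol D^*(A)\le2\epsilon'$. Checking the output $u$ and evaluating $\ol D(u)$ within $\epsilon'$ would tell the two cases apart.
\end{proof}

The theorem also limits what can be \emph{proved} about approximation errors. Suppose that every family with $D^*(A)\le\log2+\epsilon$ had a certificate of polynomial length, checkable in polynomial time, for the far weaker bound $D^*(A)<(1-\epsilon)\log N$. Then all unsatisfiable formulas would have refutations that can be checked in quasi-polynomial time.

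As to the comparison in~\cite[Section~6]{RauhMatus}, the passage to $\Ncal$ makes the objective function easier to evaluate in the classical case, but it does not make the maximum easier to estimate. Neither does the passage from the Shannon entropy to a Tsallis entropy of order $q<1$.

Two questions remain open. The reduction of Theorem~\ref{thm:main} is not polynomial, because each of the $\ell$ levels of the tree uses a fresh seed and because the tensor power has to exceed $C$. It is not shown here that the full gap is NP-hard. Furthermore, the matrices $A$ are built for the purpose. The results do not rule out good estimates for structured classes, such as hierarchical models.

\begin{thebibliography}{99}\small
\bibitem{AlexandrHosten} Y. Alexandr and S. Ho\c sten, Maximum information divergence from linear and toric models, arXiv:2308.15598.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, \emph{J. ACM} 45 (1998), 501--555.
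\bibitem{AS} S. Arora and S. Safra, Probabilistic checking of proofs: a new characterization of NP, \emph{J. ACM} 45 (1998), 70--122.
\bibitem{Ay} N. Ay, An information-geometric approach to a theory of pragmatic structuring, \emph{Ann. Probab.} 30 (2002), 416--436.
\bibitem{AyKnauf} N. Ay and A. Knauf, Maximizing multi-information, \emph{Kybernetika} 42 (2006), 517--538.
\bibitem{BGIKS} R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, \emph{Proc. Allerton}, 2008.
\bibitem{Bhattiprolu} V. Bhattiprolu, Inapproximability of $L_1\to L_2$ subspace distortion, arXiv:2611.22531.
\bibitem{BGGLT} V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani, Inapproximability of matrix $p\to q$ norms, \emph{SIAM J. Comput.} 52 (2023).
\bibitem{BGS} G. Bresler, D. Gamarnik and D. Shah, Hardness of parameter estimation in graphical models, arXiv:1409.3836.
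\bibitem{GUV} V. Guruswami, C. Umans and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes, \emph{J. ACM} 56 (2009), Article 20.
\bibitem{Kilian} J. Kilian, A note on efficient zero-knowledge proofs and arguments, \emph{Proc. STOC}, 1992.
\bibitem{KSS} M. Kova\v cevi\'c, I. Stanojevi\'c and V. \v Senk, On the hardness of entropy minimization and related problems, arXiv:1207.1238.
\bibitem{MZ} J. Marcinkiewicz and A. Zygmund, Quelques in\'egalit\'es pour les op\'erations lin\'eaires, \emph{Fund. Math.} 32 (1939), 115--121.
\bibitem{Matus07} F. Mat\'u\v s, Optimality conditions for maximizers of the information divergence from an exponential family, \emph{Kybernetika} 43 (2007), 731--746.
\bibitem{Matus09} F. Mat\'u\v s, Divergence from factorizable distributions and matroid representations by partitions, \emph{IEEE Trans. Inform. Theory} 55 (2009), 5375--5381.
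\bibitem{MatusRauh} F. Mat\'u\v s and J. Rauh, Maximization of the information divergence from an exponential family and criticality, \emph{Proc. ISIT}, 2011.
\bibitem{Merkle} R. Merkle, A digital signature based on a conventional encryption function, \emph{Proc. CRYPTO}, 1987.
\bibitem{MRA} G. Mont\'ufar, J. Rauh and N. Ay, Maximal information divergence from statistical models defined by neural networks, arXiv:1303.0268.
\bibitem{Rauh11} J. Rauh, Finding the maximizers of the information divergence from an exponential family, \emph{IEEE Trans. Inform. Theory} 57 (2011), 3236--3247. Numbering as in arXiv:0912.4660.
\bibitem{Rauh13} J. Rauh, Optimally approximating exponential families, \emph{Kybernetika} 49 (2013), 199--215.
\bibitem{RauhMatus} J. Rauh and F. Mat\'u\v s, Maximizing the Bregman divergence from a Bregman family, arXiv:2001.08813.
\bibitem{SheraliAdams} H. Sherali and W. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, \emph{SIAM J. Discrete Math.} 3 (1990), 411--430.
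\bibitem{Zuckerman} D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, \emph{Theory Comput.} 3 (2007), 103--128.
\bibitem{Couplings} The approximation complexity of minimum-entropy and concave-cost couplings, arXiv:2612.12535.
\end{thebibliography}

\end{document}
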